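# How Much Do Opponents' Gradients Help? Tight Communication Bounds for Games with Unbalanced Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game with intermittent strategy communication, a player may have reliable estimates of some opponents' gradients and very noisy estimates of the others. Decoupled SGD (Zindari et al., 2025) discards all these estimates, while Local SGDA needs all of them. We determine how much communication the reliable ones can save, for every pattern of reliability. Let $\kappa$ be the coupling degree of a strongly monotone $N$-player game, and let $\tau^*$ be the fractional transversal number of the sets of opponents that the players cannot observe. The optimal error after $R$ rounds decays as $(1+\sqrt{\tau^*}/\kappa)^{-\Theta(R)}$. The lower bound holds for all randomized algorithms, with unrestricted messages and any finite number of local steps. For quadratic games the optimal rate is instead $(1+1/\kappa)^{-\Theta(\tau R)}$, where $\tau$ is the integer transversal number. Thus observing 99% of the opponents saves only a constant factor. Observing all but one saves at most a factor of order $\sqrt N$, although it can save a factor of order $N$ on quadratic games.

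## 1 Introduction

Competition between firms, coordination of robots and adversarial training are commonly modelled as $N$-player differentiable games. When the players run on separate machines, the main cost of finding an equilibrium is the number of synchronizations. Zindari et al. (2025) call this setting *games with intermittent strategy communication*.

A distinctive feature of their model is *unbalanced noise*: player $i$ estimates the gradient of player $j$ with a variance $\sigma_{ij}^2$ that depends on both players. Federated methods need the whole matrix $(\sigma_{ij})$ to be bounded. Decoupled SGD needs only the diagonal, because each player ignores its estimates for the others. Many situations lie between these extremes:

- **Overlapping markets.** A firm can model the incentives of competitors in its own markets, but knows little about the rest.
- **Robots with occlusions.** A robot can evaluate the objectives of the teammates it senses, and different robots miss different teammates.

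This raises two questions.

- *By how much can a decoupled method be improved using the reliable off-diagonal estimates?*
- *Which property of the noise matrix determines the improvement?*

We answer both up to universal constants when every estimate is either reliable or very noisy. The *blind set* of a player consists of the opponents for which its estimate is unreliable.

**Contributions.**

- We prove a **lower bound for every family of blind sets** and every randomized algorithm. The reliable estimates can at best divide the coupling degree by $\sqrt{\tau^*}$ (Theorem 4.2). The bound already holds with finite variances.
- We give a **matching method**, whose number of rounds does not depend on the conditioning of the individual players (Theorem 4.1).
- We determine the complexity of **quadratic games** (Theorem 4.4). It can be smaller by a factor of order $\sqrt N$, so our main lower bound cannot be proved with a quadratic instance.

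### 1.1 Related Works

**Game optimization.** Zindari et al. (2025) show that Decoupled SGD needs $O(\log(1/\epsilon))$ rounds on weakly coupled games. Yoon et al. (2025) study a similar method, and Balani et al. (2026) add compression. The closest later work is Luo et al. (2026). They solve convex-concave problems in $O(L_{xy}D_xD_y/\epsilon)$ rounds, prove this optimal among gradient-span algorithms, and extend the method to multiplayer games. Zhang et al. (2022) and Nguyen et al. (2026) bound the number of oracle calls. In the distributed methods above, each player uses only its own gradient. We are not aware of earlier round bounds for players that observe some, but not all, opponents. Our instances are general-sum, so they complement the zero-sum lower bound of Luo et al.

**Federated learning.** In Local SGDA (Deng and Mahdavi, 2021), every machine samples the gradients of all players. The same is true in the lower bounds of Novoselov et al. (2026) and Dvinskikh et al. (2026) for federated variational inequalities. Arjevani and Shamir (2015) and Woodworth et al. (2021) prove round lower bounds for minimization.

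**Techniques.** Our method follows the hybrid proximal extragradient scheme of Solodov and Svaiter (1999), and its first step is the decoupled proximal step of Luo et al. The lower bounds use several known tools:

- randomly rotated chains and Bernoulli noise (Woodworth et al., 2021; Arjevani et al., 2023);
- conditioning on matrix-vector products (Simchowitz et al., 2018);
- shift operators (Park and Ryu, 2022).

The subspaces in our main construction form a span program (Karchmer and Wigderson, 1993), and the square root parallels the witness size of AND (Reichardt and Špalek, 2012). Our quadratic upper bound assigns monomials to players, as in Håstad and Goldmann (1991) and Barkol et al. (2010). The main new ingredient is a nonlinear gate that stops every individual player, yet preserves monotonicity and barely attenuates the equilibrium.

## 2 Setting and preliminaries

There are $N\ge2$ players. Player $j$ controls $x^j\in\mathbb R^{d_j}$ and minimizes a loss $f_j(x)$ that is differentiable in $x^j$. Following Zindari et al., define
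$$F(x)=\big(\nabla_jf_j(x)\big)_{j\in[N]},\qquad F_{\bar x}(x)=\big(\nabla_jf_j(x^j,\bar x^{-j})\big)_{j\in[N]}.$$

**Notation.** Norms are Euclidean, or Frobenius for matrices. For $S\subseteq[N]$, the vector $[v]_S$ keeps the blocks of $v$ in $S$ and sets the others to zero. We write $(t)_+=\max\{t,0\}$, and $\Pi_H$ for the orthogonal projection onto a subspace $H$.

**Assumption 2.1 (Strong monotonicity).** $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for all $x,x'$, where $\mu>0$.

**Assumption 2.2 (Smoothness and coupling).** $F$ is $L$-Lipschitz, and $\|F_{\bar x}(x)-F(x)\|\le L_c\|x-\bar x\|$ for all $x,\bar x$.

The unique equilibrium $x^\star$ is the zero of $F$. Let $\mathcal G$ be the class of such games, in any dimension, with $\|x^\star\|\le D$. Since $L$ and $L_c$ are upper bounds, we take $L_c>0$ and $L\ge2(\mu+L_c)$.

The *coupling degree* is $\kappa=L_c/\mu$. Zindari et al. use $\kappa_c=L_c/\bar\mu$, where $\bar\mu$ is the strong monotonicity constant of $F_{\bar x}$. The best constants satisfy $\bar\mu-L_c\le\mu\le\bar\mu$. Hence $\kappa_c\le\kappa\le\frac43\kappa_c$ in their weakly coupled regime $\kappa_c\le\frac14$.

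**Assumption 2.3 (Unbalanced noise).** Player $i$ has an oracle $G_i(x,\xi)$, with fresh randomness at each call, such that
$$\mathbb E\,G_i(x,\xi)=F(x),\qquad \mathbb E\big\|[G_i(x,\xi)-F(x)]_j\big\|^2\le\sigma_{ij}^2\quad\text{for all }x\text{ and }j.$$

**Definition 2.4 (Algorithms).** An $(R,K)$-algorithm runs for $R\ge1$ rounds. In each round, every player makes $K$ adaptive calls to its own oracle at arbitrary points. The players then share everything they have seen. They may use shared randomness and arbitrary measurable computations, and they finally output a point $\hat x$.

**Definition 2.5 (Patterns).** A *pattern* is a family of nonempty *blind sets* $B_i\subseteq[N]\setminus\{i\}$. Write $S_i=[N]\setminus B_i$. The *transversal number* $\tau$ is the least size of a set meeting every $B_i$. With $\omega(B)=\sum_{j\in B}\omega_j$, the *fractional transversal number* is
$$\tau^*=\min\big\{\omega([N]):\ \omega\ge0,\ \omega(B_i)\ge1\text{ for all }i\big\}.\tag{1}$$

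We exclude empty blind sets because such a player can solve the game alone. We have $1\le\tau^*\le\tau\le N$ and $\tau\ge2$. By linear programming duality, there is a probability vector $p$ with
$$\sum_{i:\,j\in B_i}p_i\le\frac1{\tau^*}\quad\text{for all }j.\tag{2}$$

## 3 Overlapping Extragradient for N-player games

**Method.** Each player solves a regularized game among the players it observes. The remaining players are frozen at strategies that they announce themselves. Set
$$\alpha=2L_c/\sqrt{\tau^*},\qquad\beta=2L_c\sqrt{\tau^*}.$$

> **Algorithm 1.** Start at $z=0$, repeat the following three rounds, and output the last $z$.
>
> 1. Each player $j$ computes block $j$ of the solution $y$ of $F_z(y)+\beta(y-z)=0$.
> 2. Each player $i$ computes the full profile $x_i$ with $[x_i]_{B_i}=[y]_{B_i}$ and $[F(x_i)+\alpha(x_i-z)]_{S_i}=0$.
> 3. Each player $j$ evaluates block $j$ of $F(x_1),\dots,F(x_N)$. The next iterate is
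> $$z^+=\frac{7\alpha z+\sum_ip_i\big(2\mu x_i-F(x_i)\big)}{7\alpha+2\mu}.$$

The equations in rounds 1 and 2 are solved by local SGD, and round 3 uses minibatches. No player uses an estimate from its blind set.

**Intuition.** The residual of $x_i$ in the regularized game is supported on $B_i$. By (2), each block carries a residual for at most a $1/\tau^*$ fraction of the players. Averaging therefore shrinks the residuals by $\sqrt{\tau^*}$, which permits a step that is $\sqrt{\tau^*}$ times longer.

## 4 Convergence Guarantees and Lower Bounds

Both bounds are governed by the **effective coupling degree**
$$\boxed{\ \kappa_{\mathrm{eff}}:=\frac{L_c}{\mu\sqrt{\tau^*}}\ }$$

**Theorem 4.1 (Upper bound).** *Suppose $\sigma_{ij}\le\sigma$ whenever $j\notin B_i$, and let $0<\epsilon\le D$. With*
$$K=\mathrm{poly}(N,R,L/\mu)\Big(1+\frac{\sigma^2}{\mu^2\epsilon^2}\Big)\log\frac{2D}\epsilon$$
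*local calls per round, Algorithm 1 satisfies, on every game in $\mathcal G$,*
$$\big(\mathbb E\|\hat x-x^\star\|^2\big)^{1/2}\le D\Big(1+\frac1{7\kappa_{\mathrm{eff}}}\Big)^{-\lfloor R/3\rfloor/2}+\epsilon .$$

**Theorem 4.2 (Lower bound).** *There is a universal constant $C$ with the following property. Fix any pattern, any $\sigma>0$ and any $(R,K)$-algorithm. There are a game in $\mathcal G$ and oracles, with $\sigma_{ij}=0$ for $j\notin B_i$ and $\sigma_{ij}\le\sigma$ for $j\in B_i$, such that with probability at least $9/10$,*
$$\|\hat x-x^\star\|\ge\frac12\min\Big\{D,\frac{\sigma}{3L_c\sqrt{NKR}}\Big\}\Big(1+\frac C{\kappa_{\mathrm{eff}}}\Big)^{-5R}.$$
*The game has dimension $O(N^4KR^3(1+\kappa))$.*

For a statement in terms of rounds alone, let player $i$ receive exactly $[F(x)]_{S_i}$. The *round complexity* of a class is the least $R$ such that, for some finite $K$, an $(R,K)$-algorithm achieves $\|\hat x-x^\star\|\le\epsilon$ with probability at least $1/2$ on every game in the class.

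**Corollary 4.3.** *For every pattern, every $\kappa>0$ and every $\epsilon\le D/4$, the round complexity of $\mathcal G$ is*
$$\Theta\left(1+\frac{\log(D/\epsilon)}{\log(1+\sqrt{\tau^*}/\kappa)}\right).$$

*Proof.* Apply Theorem 4.1 with accuracy $\epsilon/4$, together with Markov's inequality. Apply Theorem 4.2 with $\sigma=3L_cD\sqrt{NKR}$. The two bounds match because $\log(1+ct)\le c\log(1+t)$ for $c\ge1$. ∎

**Theorem 4.4 (Quadratic games).** *For every pattern, every $\kappa>0$ and every $\epsilon\le D/4$, the round complexity of the games in $\mathcal G$ with affine $F$ is*
$$\Theta\left(1+\frac{\log(D/\epsilon)}{\tau\log(1+1/\kappa)}\right).$$

All implied constants are universal.

**Table 1.** Order of the round complexity for $\kappa\ge N$, omitting the factor $\log(D/\epsilon)$.

| Blind set of each player | $\tau^*$ | $\tau$ | All games | Quadratic games |
|---|---|---|---|---|
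| All opponents | $N/(N-1)$ | $2$ | $\kappa$ | $\kappa$ |
| The next $b$ players on a cycle | $N/b$ | $\lceil N/b\rceil$ | $\kappa\sqrt{b/N}$ | $\kappa b/N$ |
| The next player on a cycle | $N$ | $N$ | $\kappa/\sqrt N$ | $\kappa/N$ |
| Hadamard pattern | $<2$ | $\log_2(N+1)$ | $\kappa$ | $\kappa/\log N$ |

In the last row, the players are the nonzero vectors of $\mathbb F_2^k$ with $k$ even, and $B_i=\{j:\langle i,j\rangle=1\}$ for a nondegenerate alternating form. Each $B_i$ contains more than half of the players. A set meets every $B_i$ exactly when it spans $\mathbb F_2^k$.

**How far decoupling can be improved.** If every blind set contains at least 1% of the players, then $\tau^*\le100$. In that case, discarding all information about the opponents costs only a constant factor in rounds.

**Weakly coupled games.** Without noise and as $K\to\infty$, Decoupled SGD becomes simultaneous best response, which contracts by $\kappa_c\le\kappa$ per round (Zindari et al., 2025). By Corollary 4.3, the resulting number of rounds has optimal order when $\kappa\le1/4$ and $\tau^*=O(1)$. More generally, $O(\log(D/\epsilon))$ rounds suffice if and only if $\kappa=O(\sqrt{\tau^*})$.

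**The hard instance.** The game is a chain of levels separated by gates. To open a gate, a player needs a direction close to a hidden vector $e_0$. It is given only $w=e_0+\sum_j\sqrt{\omega_j}\,e_j$, where $\omega$ solves (1), and it learns $e_j$ only by observing player $j$. Since $\omega(B_i)\ge1$, no player gets closer than $45^\circ$ to $e_0$ on its own. Each level therefore costs one round, while the masking raises the coupling only by a factor $\|w\|\approx\sqrt{\tau^*}$.

The difficulty is to block such a wide cone while keeping the game monotone, without losing a constant factor of the equilibrium at each level. Our gate achieves this with a second output, which feeds back into the current level.

## 5 Conclusion

The communication saved by observing opponents is determined by $\sqrt{\tau^*}$ for strongly monotone games and by $\tau$ for quadratic ones. Two questions remain open. First, our theorems treat an estimate as reliable when $\sigma_{ij}\ll\mu\epsilon\sqrt K$ and as useless when $\sigma_{ij}\gg L_cD\sqrt K$, up to polynomial factors. They do not give the exact complexity in between. Second, our hard instances are general-sum, and subclasses such as potential games may have other rates.

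## A Missing Proofs for Section 4

### A.1 Proof of Theorem 4.1

We first analyze an exact iteration. Its local equations are strongly monotone, so they have unique solutions.

**Lemma A.1.** *If each $r_i$ is supported on $B_i$, then $\|\sum_ip_ir_i\|^2\le\frac1{\tau^*}\sum_ip_i\|r_i\|^2$.*

*Proof.* In block $j$, only indices $i$ with $j\in B_i$ contribute. Apply Cauchy–Schwarz and (2), and sum over $j$. ∎

**Lemma A.2.** *An exact iteration satisfies $\|z^+-x^\star\|^2\le\big(1+\frac1{7\kappa_{\mathrm{eff}}}\big)^{-1}\|z-x^\star\|^2$.*

*Proof.* Put
$$u_i=[x_i-z]_{S_i},\qquad v_i=[x_i-z]_{B_i},\qquad e_i=[F(x_i)-F_z(x_i)]_{B_i}.$$
Since $[F_z(x_i)]_{B_i}=[F_z(y)]_{B_i}=-\beta v_i$, we have
$$F(x_i)=-\alpha u_i-\beta v_i+e_i.$$
Let $E_i=\alpha\|u_i\|^2+\beta\|v_i\|^2$ and $E=\sum_ip_iE_i$. Because $\alpha\le\beta$ and $\alpha\beta=4L_c^2$,
$$\|e_i\|^2\le L_c^2\|x_i-z\|^2\le L_c^2E_i/\alpha=\beta E_i/4,\qquad\|v_i\|^2\le E_i/\beta.$$
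It follows that
$$\langle F(x_i),z-x_i\rangle=E_i-\langle e_i,v_i\rangle\ge E_i/2,\qquad\|e_i-\beta v_i\|\le\tfrac32\sqrt{\beta E_i}.$$
Let $g=\sum_ip_iF(x_i)$. Jensen's inequality, Lemma A.1 and $\beta/\tau^*=\alpha$ give
$$\|g\|\le\Big\|\sum_ip_i\alpha u_i\Big\|+\Big\|\sum_ip_i(e_i-\beta v_i)\Big\|\le\tfrac52\sqrt{\alpha E}.$$

The point $z^+$ minimizes the $(7\alpha+2\mu)$-strongly convex function
$$\varphi(x)=\sum_ip_i\big(\langle F(x_i),x-x_i\rangle+\mu\|x-x_i\|^2\big)+\tfrac{7\alpha}2\|x-z\|^2.$$
Dropping the terms containing $\mu$ shows that $\varphi(z^+)\ge E/2-\|g\|^2/(14\alpha)\ge0$. Strong monotonicity gives $\varphi(x^\star)\le\frac{7\alpha}2\|z-x^\star\|^2$. Hence
$$(7\alpha+2\mu)\|z^+-x^\star\|^2\le7\alpha\|z-x^\star\|^2,$$
and $2\mu/(7\alpha)=1/(7\kappa_{\mathrm{eff}})$. ∎

*Proof of Theorem 4.1.* Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and put $A=3\sqrt NL/\mu\ge3$ and $\zeta=\epsilon/(2A^2R)$.

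The operators in rounds 1 and 2 are $\mu$-strongly monotone and $A\mu$-Lipschitz, and are observed with variance at most $N\sigma^2$. If $y^\circ$ is the zero of such an operator, an SGD step with $\gamma\le1/(A^2\mu)$ satisfies
$$\mathbb E\|y_{k+1}-y^\circ\|^2\le(1-\gamma\mu)\,\mathbb E\|y_k-y^\circ\|^2+\gamma^2N\sigma^2.$$
After $K$ steps from the origin, the mean squared error is at most $e^{-\gamma\mu K}\|y^\circ\|_2^2+\gamma N\sigma^2/\mu$. Choose
$$\gamma=\min\Big\{\frac1{A^2\mu},\frac{\mu\zeta^2}{2N\sigma^2}\Big\},\qquad K\ge\frac1{\gamma\mu}\log\frac{32A^4D^2}{\zeta^2}+N\Big(1+\frac{N\sigma^2}{\mu^2\zeta^2}\Big).$$
The error in $\|\cdot\|_2$ is then at most $\zeta$ whenever $\|y^\circ\|_2\le4A^2D$. In round 3, batches of size $\lfloor K/N\rfloor$ estimate each required value of $F$ with error at most $\mu\zeta$.

Suppose inductively that $\|z-x^\star\|_2\le2D$. Evaluating the round-1 operator at $x^\star$ gives $\|y-x^\star\|\le A\|z-x^\star\|$. So the computed point $\tilde y$ satisfies $\|\tilde y-y\|_2\le\zeta$. In the same way, the round-2 unknown determined by $\tilde y$ lies within $A(\|\tilde y-x^\star\|+\|z-x^\star\|)$ of $[x^\star]_{S_i}$. Its norm $\|\cdot\|_2$ is at most $(2A^2+3A+1)D\le4A^2D$, so it is also computed with error at most $\zeta$.

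This unknown is $(L/\mu)$-Lipschitz in the frozen blocks. Each $x_i$ therefore has total error at most $(A+2)\zeta\le2A\zeta$, and $z^+$ has error at most
$$\frac{(2\mu+L)\,2A\zeta+\mu\zeta}{2\mu}\le2A^2\zeta=\frac\epsilon R.$$
By Lemma A.2, after $k\le R$ iterations,
$$\|z-x^\star\|_2\le D\Big(1+\frac1{7\kappa_{\mathrm{eff}}}\Big)^{-k/2}+\frac{k\epsilon}R\le2D.$$
This closes the induction and proves the theorem. ∎

### A.2 Proof of Theorem 4.2

Decreasing $D$ shrinks the class $\mathcal G$, so we may assume $D\le\sigma/(3L_c\sqrt{NKR})$. Let $\lambda=\sqrt{\tau^*}$ and $n=2R$. A number $\nu>0$ and a dimension $m$ will be fixed later. Put $\delta=\min\{1,\sqrt{\nu/2}\}$.

**The gate.** Index the coordinates of $\mathbb R^N$ by $0,\dots,N-1$, with basis vectors $e_j$. Let $\omega$ attain (1), and set
$$w=(1,\sqrt{\omega_1},\dots,\sqrt{\omega_{N-1}}),\qquad\Omega=\sum_{j=1}^{N-1}\omega_j,\qquad I=\{i:N\notin B_i\}.$$
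Since $N\in I$, we have $1\le\Omega\le\lambda^2$. Define
$$q(v)=\max_{i\in I}\frac1{\omega(B_i)}\sum_{j\in B_i}w_jv_j .$$
The function $q$ does not depend on $v_0$, and it is $1$-Lipschitz because $\omega(B_i)\ge1$. Let
$$V_i=\{v:\ v_j=w_jv_0\text{ for all }j\in B_i\}\quad(i\in I),\qquad V_i=\{0\}\quad(i\notin I).$$
Then $v_0\le q(v)$ on every $V_i$. For $i\in I$, the space $V_i$ contains $w$ and every $e_j$ with $j\in[N-1]\setminus B_i$.

Fix a unit vector $h\in\mathbb R^m$. For $Y\in\mathbb R^{m\times N}$, put $v=Y^\top h$ and $Y_\perp=Y-hv^\top$, and define
$$a(Y)=\big(v_0+q(v)-\delta\|Y_\perp\|\big)_+,\qquad b(Y)=\big(v_0-q(v)-\delta\|Y_\perp\|\big)_+.$$
Below, $\Delta$ denotes the difference between the values at two points.

**Lemma A.3 (Gate).**

1. *$(\Delta a)^2+(\Delta b)^2\le2(1+\delta^2)\|\Delta Y\|^2$.*
2. *Let $H\subseteq\mathbb R^m$ be a subspace with $\|\Pi_Hh\|\le\delta/2$, and let all columns of $Y'$ lie in $H$. Then $a(Y')=b(Y')=0$. Moreover, $b(Y'+hv^\top)=0$ for every $i$ and every $v\in V_i$.*

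*Proof.* The left side of (1) is at most $2(\Delta v_0-\delta\,\Delta\|Y_\perp\|)^2+2(\Delta q)^2$. By Cauchy–Schwarz, this is at most
$$2(1+\delta^2)\big((\Delta v_0)^2+\|\Delta Y_\perp\|^2\big)+2\sum_{j\ge1}(\Delta v_j)^2.$$
Part 1 follows from $\|\Delta Y\|^2=\|\Delta v\|^2+\|\Delta Y_\perp\|^2$.

For part 2, note that $\|Y'^\top h\|\le\frac\delta2\|Y'\|$. The matrix $(Y'+hv^\top)_\perp=Y'_\perp$ therefore has norm at least $\frac{\sqrt3}2\|Y'\|$. The maps $v\mapsto v_0\pm q(v)$ are $\sqrt2$-Lipschitz. So at $Y'+hv^\top$, the arguments of the two positive parts are at most
$$v_0\pm q(v)+\tfrac{\sqrt2-\sqrt3}2\,\delta\|Y'\|\le v_0\pm q(v).$$
Take $v=0$ for the first claim and $v\in V_i$ for the second. ∎

**The chain.** Each level $t\in[n]$ has the following variables, which we call *registers*:

- $s_t\in\mathbb R^m$, owned by player $1$;
- $u_{t,j}\in\mathbb R^m$, owned by player $j$, for $j\in[N-1]$;
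- $Y_t\in\mathbb R^{m\times N}$, owned by player $N$.

Let $U_t$ be the matrix with columns $0,u_{t,1},\dots,u_{t,N-1}$, and put $Y_0=0$. Define an operator $\Phi$ by
$$\begin{aligned}\Phi_{s_t}&=Y_tw-\big(a(Y_t)+b(Y_{t-1})\big)h,\\ \Phi_{Y_t}&=\lambda U_t-s_tw^\top,\\ \Phi_{u_{t,j}}&=-\lambda Y_te_j .\end{aligned}\tag{3}$$
The block $\Phi_j$ belonging to player $j$ does not depend on $x^j$. Let $P$ be the projection onto the $s$- and $Y$-registers. Let $\bar h$ equal $h$ in register $s_1$ and zero elsewhere. For $c>0$, set
$$F^0(x)=\nu x+Px+\Phi(x)-c\bar h.$$

**Lemma A.4.** *$\Phi$ is $5\lambda$-Lipschitz, and $F^0$ is $(\nu/2)$-strongly monotone.*

*Proof.* The linear part of (3) is skew-symmetric, with norm at most $\sqrt{\lambda^2+\|w\|^2}\le\sqrt3\lambda$. Let $g_t=a(Y_t)+b(Y_{t-1})$. By Lemma A.3,
$$\sum_t(\Delta g_t)^2\le4(1+\delta^2)\sum_t\|\Delta Y_t\|^2.$$
So $\Phi$ has Lipschitz constant at most $\sqrt3\lambda+\sqrt8\le5\lambda$. Moreover,
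$$\langle\Delta\Phi,\Delta x\rangle=-\sum_t\Delta g_t\langle h,\Delta s_t\rangle\ge-\sum_t\Big(\|\Delta s_t\|^2+\tfrac14(\Delta g_t)^2\Big)\ge-\|P\Delta x\|^2-\delta^2\|\Delta x\|^2.$$
The claim follows from $\delta^2\le\nu/2$. ∎

**Lemma A.5 (Equilibrium).** *Let $x^\star$ be the zero of $F^0$, with levels $x_t^\star$. Every column of every register of $x^\star$ is a multiple of $h$. Moreover, $x^\star_{t+1}=\rho x_t^\star$ for some $\rho\in[(1+\nu)^{-5},1]$, and $c$ can be chosen so that $\|x^\star\|=D$.*

*Proof.* Put $\theta_0=1/(1+\nu)$ and $\theta=1/(1+\nu+\lambda^2/\nu)$. Let $v^\star=(\theta_0,\theta w_1,\dots,\theta w_{N-1})$. For numbers $c_t>0$, take
$$s_t=c_th,\qquad Y_t=c_t\,h\,v^{\star\top},\qquad u_{t,j}=c_t(\lambda/\nu)\theta w_jh.$$
Substitution shows that the $Y$- and $u$-components of $F^0$ vanish. Since $q(v^\star)=\theta<\theta_0$,
$$a(Y_t)=c_t(\theta_0+\theta),\qquad b(Y_t)=c_t(\theta_0-\theta),\qquad Y_tw=c_t(\theta_0+\theta\Omega)h.$$
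Put $M=1+\nu+\theta(\Omega-1)$. The $s$-components vanish exactly when $Mc_1=c$ and $Mc_t=(\theta_0-\theta)c_{t-1}$ for $t\ge2$. Thus $\rho=(\theta_0-\theta)/M\le1$.

Since $\theta\Omega\le\nu$, we have $M\le(1+\nu)^2$. Since $\lambda\ge1$,
$$\theta_0-\theta=\frac1{(1+\nu)\big(1+\nu(1+\nu)/\lambda^2\big)}\ge(1+\nu)^{-3}.$$
This gives the lower bound on $\rho$. Finally, $x^\star$ is nonzero and proportional to $c$. ∎

Fix this value of $c$.

**The game.** To obtain finite variances, we cut off $\Phi$ far from the equilibrium. Fix a smooth function $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put
$$\chi(x)=\chi_0(\|x\|/D),\qquad\phi_j(x)=\langle\Phi_j(x),x^j\rangle,\qquad\tilde\Phi_j=\nabla_j(\chi\phi_j)=\chi\Phi_j+\phi_j\nabla_j\chi.$$
On the ball of radius $3D$ we have $\|\Phi\|\le15\lambda D$ and $|\phi_j|\le45\lambda D^2$, and each $\phi_j$ is $30\lambda D$-Lipschitz. The gradient $\nabla\chi$ has norm $O(1/D)$ and is $O(1/D^2)$-Lipschitz. Also,
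$$\big\|\Delta(\phi_j\nabla_j\chi)_{j\in[N]}\big\|\le\max_j|\Delta\phi_j|\,\|\nabla\chi(x)\|+\max_j|\phi_j(x')|\,\|\Delta\nabla\chi\|.$$
Hence $\tilde\Phi$ is $C_0\lambda$-Lipschitz on this ball, for a universal constant $C_0$. It vanishes at the origin and for $\|x\|\ge3D$. It is therefore $C_0\lambda$-Lipschitz everywhere, and $\|\tilde\Phi\|\le3C_0\lambda D$.

Set $\psi(x)=C_0\lambda(\|x\|-D)_+^2$ and $C_1=3C_0+1$, and fix
$$\nu=4C_1\lambda/\kappa=4C_1/\kappa_{\mathrm{eff}}.$$
The losses are
$$f_j(x)=\frac{2\mu}\nu\Big(\frac\nu2\|x\|^2+\frac12\|Px\|^2+\psi(x)-c\langle\bar h,x\rangle+\chi(x)\phi_j(x)\Big).$$
Their operator is
$$F(x)=\frac{2\mu}\nu\big(\nu x+Px+\nabla\psi(x)-c\bar h+\tilde\Phi(x)\big).\tag{4}$$

**Lemma A.6.** *This game belongs to $\mathcal G$, its equilibrium is $x^\star$, and $\frac{2\mu}\nu\|\tilde\Phi\|\le L_cD/2$.*

*Proof.* In the ball of radius $2D$ we have $F=\frac{2\mu}\nu(F^0+\nabla\psi)$, which is $\mu$-strongly monotone by Lemma A.4. For $\|x\|\ge2D$,
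$$\nabla^2\psi(x)\succeq2C_0\lambda(1-D/\|x\|)\,\mathrm{Id}\succeq C_0\lambda\,\mathrm{Id}.$$
So $\nabla\psi+\tilde\Phi$ is monotone along segments in that region. Every segment splits into at most three pieces of these two kinds, which proves Assumption 2.1. Since $\nabla\psi(x^\star)=0$, we have $F(x^\star)=0$.

Next, $2\mu/\nu=L_c/(2C_1\lambda)$. This gives the bound on $\tilde\Phi$, and shows that $J(x)=F(x)-2\mu x$ is $(L_c/2)$-Lipschitz. In particular, $F$ is $L$-Lipschitz. Applying the Lipschitz bound block by block gives $\|J_{\bar x}(x)-J(\bar x)\|\le\frac{L_c}2\|x-\bar x\|$. Therefore
$$\|F_{\bar x}(x)-F(x)\|=\|J_{\bar x}(x)-J(x)\|\le L_c\|x-\bar x\|.\qquad∎$$

**Rotations and oracles.** Let $Q$ be block diagonal, with an independent Haar-distributed orthogonal matrix for each register. The matrix for $Y_t$ acts on all $mN$ entries. The algorithm faces the losses $f_j(Q^\top x)$. This game is in $\mathcal G$, with operator $QF(Q^\top x)$ and equilibrium $Qx^\star$.

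Let $\pi=1/(20NKR)$. The oracle of player $i$ draws $\xi\sim\mathrm{Bernoulli}(\pi)$. It returns the rotated operator, with the term $[\tilde\Phi]_{B_i}$ in (4) multiplied by $\xi/\pi$. This oracle is unbiased and is exact on $S_i$. Its variance is at most $(L_cD/2)^2/\pi\le\sigma^2$.

With probability at least $19/20$, every $\xi$ is zero. This event is independent of $Q$ and of the algorithm's randomness. The rotation commutes with $P$ and leaves $\psi$ and $\chi$ invariant. So, on this event, the answer to player $i$ at $x$ is a fixed function of
$$x,\qquad Q\bar h,\qquad Q[\Phi(Q^\top x)]_{S_i}.$$
It suffices to analyze a deterministic algorithm that receives $Q\bar h$ at the start and $Q[\Phi(Q^\top x)]_{S_i}$ at each query. We use the following standard fact.

**Lemma A.7 (Lazy sampling).** *A deterministic procedure accesses independent Haar matrices through finitely many adaptive* decodings *$y\mapsto Q^\top y$ and* encodings *$z\mapsto Qz$. Call the results of decodings and the arguments of encodings* hidden vectors. *The transcript can be generated together with independent standard Gaussian vectors, one per decoding, so that each decoded vector lies in the span of its Gaussian vector and the earlier hidden vectors of the same matrix.*

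*Proof.* Let $Z$ be the span of the hidden vectors of a matrix $Q$ so far. By induction and Haar invariance, the following holds conditionally on the transcript. The matrices are independent, $Q$ is determined on $Z$, and $Q$ is a uniform isometry from $Z^\perp$ onto $(QZ)^\perp$.

To decode $y=y'+y''$ with $y'\in QZ$ and $y''\perp QZ$, we must therefore add to $Q^\top y'\in Z$ a uniform vector in $Z^\perp$ of length $\|y''\|$. We obtain it by projecting a fresh Gaussian vector onto $Z^\perp$ and rescaling. Encodings are sampled in the same way, using separate randomness. ∎

**Lemma A.8 (One level per round).** *Let $T=NKR+1$ and $m=\lceil320N^2RT/\delta^2\rceil$. With probability at least $19/20$ over $Q$,*
$$\|\hat x-Qx^\star\|^2\ge\tfrac34\sum_{t>R}\|x^\star_t\|^2.$$

*Proof.* Define a *censored run* as follows. In round $r$, delete from (3) the terms $a(Y_t)$ with $t>r$ and $b(Y_t)$ with $t\ge r$. If the deleted terms vanish at every query of the censored run, then by induction it coincides with the true run. We analyze the censored run.

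Fix a level $t$ and a player $i$, and condition on the rotations of all other levels. Consider the following sequential procedure.

- If $t\le R$, it executes all queries of the rounds before $t$, and then the queries of player $i$ in round $t$.
- If $t>R$, it executes all queries and then decodes the output.

The first case is well defined because player $i$ does not see the other players' answers during round $t$. For each query, the procedure decodes the registers of level $t$, evaluates the censored formula (3), and encodes the registers that the querying player observes.

Apply Lemma A.7. At most $T$ points are decoded, and a level has $2N$ columns in total. Let $H\subseteq\mathbb R^m$ be the span of all columns of all the Gaussian vectors. It is a uniformly random subspace of dimension at most $2NT$. By Markov's inequality,
$$\Pr\big(\|\Pi_Hh\|>\delta/2\big)\le\frac{8NT}{m\delta^2}\le\frac1{20nN}.\tag{5}$$
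Write $H^N$ for the space of matrices with all columns in $H$.

*Before round $t$,* both gate terms in $\Phi_{s_t}$ are deleted. The remaining formulas in (3) only form linear combinations of columns. By induction, every column of every hidden vector at level $t$ lies in $H$. For $t>R$, this includes the decoded output.

*During round $t$,* we claim that the hidden vectors stay in the following spaces:

| Register | Space |
|---|---|
| $s_t$, and $u_{t,j}$ for $j\notin B_i$ | $H+\mathbb Rh$ |
| $u_{t,j}$ for $j\in B_i$ | $H$ |
| $Y_t$ | $H^N+\{hv^\top:v\in V_i\}$ |

Decodings preserve these spaces by Lemma A.7. For encodings we check each register.

- The vectors $\Phi_{s_t}$ and $\Phi_{u_{t,j}}$ lie in $H+\mathbb Rh$. So does the vector $h$ encoded at the start when $t=1$.
- For $j\in B_i$, nothing is encoded in $u_{t,j}$.
- If $i\notin I$, nothing is encoded in $Y_t$.
- If $i\in I$, then $\lambda U_t-s_tw^\top$ is an element of $H^N$ plus a matrix $hv^\top$. Here $v$ is a combination of $w$ and the vectors $e_j$ with $j\in[N-1]\setminus B_i$, so $v\in V_i$.

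This proves the claim.

Now suppose $\|\Pi_Hh\|\le\delta/2$. By Lemma A.3, $a(Y_t)=b(Y_t)=0$ at all queries before round $t$, and $b(Y_t)=0$ at the queries of player $i$ in round $t$. If $t>R$, the decoded output has columns in $H$, while the columns of $x^\star_t$ are multiples of $h$. Their squared distance is then at least $\frac34\|x_t^\star\|^2$.

These conclusions are events of the censored run itself, so their probabilities do not depend on the coupling used for $(t,i)$. By (5) and a union bound over the $nN$ pairs, they all hold with probability at least $19/20$. They cover every deleted term, which completes the proof. ∎

*Proof of Theorem 4.2.* By Lemma A.5 and $n=2R$,
$$\sum_{t>R}\|x_t^\star\|^2=\frac{D^2\rho^{2R}}{1+\rho^{2R}}\ge\frac{D^2\rho^{2R}}2.$$
Combine Lemma A.8 with the event that every $\xi$ is zero. With probability at least $9/10$,
$$\|\hat x-Qx^\star\|\ge\tfrac12D\rho^R\ge\tfrac12D\,(1+4C_1/\kappa_{\mathrm{eff}})^{-5R}.$$
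This holds for every value of the algorithm's randomness. By averaging, some fixed $Q$ gives the same bound for the randomized algorithm. The dimension is $2Nnm=O(N^4KR^3(1+\kappa))$. ∎

## B Quadratic Games: Proof of Theorem 4.4

### B.1 Upper bound

Consider Algorithm 1 for the pattern in which every player is blind to all opponents, with exact oracles. By Theorem 4.1, it needs
$$O\Big(1+\frac{\log(D/\epsilon)}{\log(1+1/\kappa)}\Big)$$
rounds. We show that, under the given pattern, $\tau-1\ge\tau/2$ of its rounds can be executed in one.

Since $F$ is affine and the local step sizes and step counts are fixed, each round is an affine map of the shared state $(z,y,x_1,\dots,x_N)$. This map is a sum of $N$ affine maps, the $j$-th of which can be evaluated using only block $j$ of $F$. Append a coordinate equal to $1$ to the state, so that all these maps become linear. Evaluating a homogenized map takes two evaluations of the affine one.

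Writing the $k$-th round as $\sum_jA_{k,j}$, a sequence of $\tau-1$ rounds is
$$\sum_{j_1,\dots,j_{\tau-1}}A_{\tau-1,j_{\tau-1}}\cdots A_{1,j_1}.$$
Each set $\{j_1,\dots,j_{\tau-1}\}$ has fewer than $\tau$ elements, so it is disjoint from some $B_i$. Player $i$ can apply that product to the state without communicating. The players then share the results and add them. The number of local calls is finite and independent of the dimension, although this implementation is exponential in $\tau$. ∎

### B.2 Lower bound

We show that every $(R,K)$-algorithm has error at least $\frac12D(1+1/\kappa)^{-\tau R}$, with probability at least $9/10$, on some quadratic game in $\mathcal G$. This implies the lower bound in Theorem 4.4.

**The instance.** Take $n=2\tau R$ variables $x_t\in\mathbb R^m$, and let their owners cycle through a minimum transversal. Consecutive owners differ because $\tau\ge2$. Let $Q_1,\dots,Q_n$ be independent Haar matrices, fix a unit vector $h_0$, and put $x_0=ch_0$. The loss of the owner of $x_t$ contains the term
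$$\tfrac{\mu+L_c}2\|x_t\|^2-L_c\langle x_t,Q_tx_{t-1}\rangle.$$
Every other player has a scalar variable with loss $\frac\mu2(x^j)^2$.

The $t$-th component of $F$ is $(\mu+L_c)x_t-L_cQ_tx_{t-1}$, so Assumptions 2.1 and 2.2 hold. The equilibrium is
$$x_t^\star=c\rho^th_t,\qquad h_t=Q_t\cdots Q_1h_0,\qquad\rho=(1+1/\kappa)^{-1}.$$
Choose $c$ so that $\|x^\star\|=D$. Among any $\tau$ consecutive matrices, each player is unable to query at least one.

Fix $N,K,R$ and let $m\to\infty$. Below, $o(1)$ means convergence to zero in probability. Let $\mathcal F_r$ contain the algorithm's randomness, the transcript of the first $r$ rounds, and $Q_1,\dots,Q_{r\tau}$. Let $X_t^r$ be the span of the vectors to which the oracles have applied $Q_t$ in these rounds. Its dimension is at most $NKR$.

As in Lemma A.7, given $\mathcal F_r$, the matrices $Q_t$ with $t>r\tau$ are independent and uniform on $(X_t^r)^\perp$. This has the following consequence.

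> $(*)$ Let $t>r\tau$. Let a unit vector $y$ and a subspace $W$ of bounded dimension be jointly independent of $Q_t$ given $\mathcal F_r$. If $\|\Pi_{X_t^r}y\|=o(1)$, then $\|\Pi_WQ_ty\|=o(1)$.

Indeed, the part of $y$ orthogonal to $X_t^r$ is sent in a uniform direction within a space of dimension at least $m-NKR$.

**Lemma B.1.** *For $0\le r\le R$ and $r\tau<t\le n$, we have $\|\Pi_{X_t^r}h_{t-1}\|=o(1)$.*

*Proof.* Applying $(*)$ with $W=X_{t+1}^r$ passes the claim from $t$ to $t+1$. So it suffices to treat $t=r\tau+1$. We use induction on $r$, and the case $r=0$ is trivial.

Assume the lemma for some $r<R$, and fix an integer $k$. Given $\mathcal F_r$, draw $k$ independent copies of each of $Q_{r\tau+1},\dots,Q_{(r+1)\tau}$, and one copy of each later matrix. Each choice $a\in[k]^\tau$ gives an instance with the original distribution. Run round $r+1$ on each of these instances. Let $h^a$ and $X^a$ be the resulting values of $h_{(r+1)\tau}$ and $X^{r+1}_{(r+1)\tau+1}$.

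If $a\ne a'$, apply $(*)$ at the last level where they differ. Its hypothesis holds by induction. The later matrices are common and orthogonal, so $\langle h^a,h^{a'}\rangle=o(1)$. The largest eigenvalue of $\sum_ah^ah^{a\top}$ is therefore $1+o(1)$, and it is always at most $k^\tau$.

The queries of each player in round $r+1$ depend on at most $\tau-1$ coordinates of $a$. Hence $X=\sum_aX^a$ has dimension at most $NKRk^{\tau-1}$. By symmetry,
$$\mathbb E\|\Pi_{X^a}h^a\|^2\le k^{-\tau}\,\mathbb E\operatorname{tr}\Big(\Pi_X\sum_{a'}h^{a'}h^{a'\top}\Big)\le(1+o(1))\frac{NKR}k.$$
The left side does not depend on $k$. Let $m\to\infty$ and then $k\to\infty$. ∎

The output is $\mathcal F_R$-measurable. For $t>\tau R$, Lemma B.1 and $(*)$ with $W=\operatorname{span}(\hat x_t)$ give $\|\hat x_t-x_t^\star\|\ge(1-o(1))\|x_t^\star\|$. Therefore
$$\|\hat x-x^\star\|^2\ge(1-o(1))\,\frac{D^2\rho^{2\tau R}}2.$$
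For large $m$, the error is at least $\frac12D\rho^{\tau R}$ with probability at least $9/10$. Averaging over the matrices gives a fixed instance with the same guarantee. ∎
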